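# SPIKING SPARSE RECOVERY WITH NON-CONVEX PENALTIES CAN FOLLOW ANY DYNAMICS

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive spiking sparse recovery (A-SSR) handles a non-convex penalty by letting the leak of each neuron depend on its firing rate. It also clips the potentials from below. We ask what the clipped network optimizes, and show that in general it optimizes nothing. Given any Lipschitz differential equation compatible with non-decreasing spike counts, there is an open set of dictionaries and stimuli on which some of the firing rates follow that equation in logarithmic time, to any prescribed accuracy. In particular, the rates can oscillate forever. The dictionaries can be nearly orthonormal, so this happens even when the objective is strongly convex. For such dictionaries we also bound the oscillation and give conditions that restore convergence.

## 1. Introduction

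A common way to recover a non-negative sparse signal from a stimulus $\mathbf s\in\mathbb R^M$ is to solve

$$\min_{\mathbf a\ge0}\ E(\mathbf a)=\tfrac12\|\mathbf s-\Phi\mathbf a\|_2^2+\lambda\sum_{i=1}^N g(a_i),\tag{1}$$

where the dictionary $\Phi$ has unit columns and $g$ is a penalty. The analog network of [2] converges to a critical point of such problems for a wide class of penalties [3].

Spiking networks represent $\mathbf a$ by firing rates instead [4]. For the $\ell_1$ penalty, convergence was proved in [5], and rates for a related model were obtained in [6]. Zhang, Yu and Zheng [1] introduced A-SSR for concave $g$ and stated that its firing rates always converge to a critical point of (1). Du et al. [7] treat general penalties with a different network, whose neurons are driven by time-averaged currents.

However, A-SSR contains a rule that the model of [5] does not: the potentials cannot fall below a *floor* at zero. Some lower bound is needed in hardware, since the potential of a silent neuron would otherwise decrease forever. The floor discards inhibition, and it is known to change the response of a neuron to fluctuating input [8]. The argument in [1] uses the floor to bound the potentials, but relies on a charge balance in which the floor does not appear. One might expect the floor only to bias the answer, so that the rates converge to a critical point of a corrected objective.

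In this work we show that no such objective exists. The only constraint on the motion of a given set of firing rates is that spike counts cannot decrease (Theorem 1). The adaptive leak lets the network read its own spike counts, and the floor lets symmetric synapses act in one direction. Together they make the network programmable. Theorem 2 describes the other side: for the same dictionaries, the effect vanishes when the synapses are slow.

The use of synchronized pulses to build logic gates goes back to Maass [9], whose networks have freely chosen directed weights and delays. Here the weights must come from a Gram matrix close to the identity. Cycling of running averages is familiar from fictitious play [10], and logarithmic time from stochastic approximation [11].

## 2. Long-Run Behavior of A-SSR

### 2.1 The Network

Put $W=I-\Phi^T\Phi$ and $\mathbf b=\Phi^T\mathbf s$. Thus $W$ is symmetric with zero diagonal, and its positive entries are excitatory. Let $\mathcal N_i(t)$ count the spikes $t_{i,k}\le t$ of neuron $i$. Its firing rate is $a_i(t)=\mathcal N_i(t)/t$, with $a_i(0)=0$. Define

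$$r_j(t)=\frac1\tau\sum_{t_{j,k}\le t}e^{-(t-t_{j,k})/\tau},\qquad f_i=\underbrace{b_i-\Lambda(a_i)}_{\text{drive}}+\underbrace{\textstyle\sum_jW_{ij}r_j}_{\text{current}},$$

where $\Lambda$ is the leak. We call $f_i$ the *input*. The potentials start at zero and obey

$$\dot\nu_i=f_i\ \text{ if }\nu_i>0,\qquad \dot\nu_i=\max(f_i,0)\ \text{ if }\nu_i=0 .$$

When $\nu_i$ reaches $1$, the neuron fires, and $\nu_i$ is held at $0$ for a refractory period $t^{ref}\ge0$. On an interval $[t',t]$ in which the neuron neither fires nor is refractory,

$$\nu_i(t)=\max\Big\{\nu_i(t')+\int_{t'}^tf_i,\ \max_{t'\le u\le t}\int_u^tf_i\Big\}.\tag{2}$$

### 2.2 The Rule for the Leak

The leakage current in [1] is $\Lambda(a)=\lambda g'(a)$. The formula for the potential there contains the term $t\lambda g'(a_i(t))$, whose derivative between spikes is instead $\Lambda(a)=\lambda(g'(a)-ag''(a))$. We cover both readings with one rule.

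**(R)** For some $a_0,q>0$ and $\kappa<1$, the leak is continuous on $[0,a_0]$ and $C^1$ on $(0,a_0]$, with $a^q\le|\Lambda'(a)|\le\kappa$ on $(0,a_0]$.

The penalties admitted in [1] are subanalytic and satisfy $-1<\lambda g''<0$ on $(0,\infty)$. They therefore have a convergent Puiseux expansion at $0$ [12]. Hence the first leak satisfies (R) whenever $\lambda|g''(0+)|<1$, and the second does unless $g$ is quadratic near $0$. For $\lambda<1$, both readings are covered for all three penalties tested in [1]: $1-e^{-a}$, $\log(1+a)$ and $\arctan a$. The $\ell_1$ penalty has a constant leak and is excluded.

### 2.3 Universality of A-SSR

**Theorem 1.** *Fix a leak satisfying (R), $\tau>0$ and $t^{ref}\ge0$. Let $R:\mathbb R_+^d\to\mathbb R_+^d$ be bounded and Lipschitz, and let $\mathbf x^0\in\mathbb R^d_+$ and $\varepsilon>0$. There are $N$, a scale $\sigma>0$, and a non-empty open set of unit-column dictionaries and stimuli $(\Phi,\mathbf s)$, all with $\|\Phi^T\Phi-I\|_F<\varepsilon$, with the following property. For each of them there is a time $t_*>0$ such that $\mathbf x=(a_1,\dots,a_d)/\sigma$ satisfies*

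$$\Big\|\mathbf x(t)-\frac1t\Big(t_*\mathbf x^0+\int_{t_*}^tR(\mathbf x(u))\,du\Big)\Big\|\le\varepsilon\qquad\text{for all }t\ge t_*.\tag{3}$$

Without the error, (3) is the integral form of

$$\frac{d\mathbf x}{d\log t}=R(\mathbf x)-\mathbf x,\qquad\mathbf x(t_*)=\mathbf x^0 .$$

The condition $R\ge0$ cannot be dropped, because $t\mathbf x(t)$ is non-decreasing.

The proof uses four lemmas. Lemma 1 is a continuity statement, and Lemma 2 provides two components. Lemma 3 assembles them into one round of computation, and Lemma 4 shows that A-SSR repeats such rounds forever. We rescale time so that $\tau=1$, which preserves (R) after changing $a_0$ and $q$. A *pulse* of weight $u$ at time $t'$ adds $ue^{-(t-t')}$ to the current for $t\ge t'$.

**Lemma 1.** *Consider a trajectory with constant drives on a compact interval, with finitely many spikes and none at the endpoints. Suppose that whenever $\nu_i$ reaches $1$, its input just before that instant exceeds $\sum_j|W_{ij}|$, summed over the neurons $j$ firing at that instant.*

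*Then a sufficiently small change of the weights and the initial state, together with a uniformly small time-dependent change of the drives, preserves the number of spikes of each neuron. As the change tends to zero, the spike times converge, and the potentials and currents converge uniformly away from the spike times.*

*Proof.* By (2), a potential depends continuously on its initial value, on its starting time, and on its input in $L^1$. Let $t'$ be the first spike time and fix a small $\delta>0$. Up to $t'-\delta$ all potentials stay a fixed distance below $1$, so the perturbed network does not fire either.

At time $t'-\delta$, the neurons due to fire are within $O(\delta)$ of the threshold. Their inputs stay above a positive constant, whatever the order in which they fire. Each therefore fires by time $t'+O(\delta)$. This interval is too short for any other spike. Repeat the argument at each later spike time, and let $\delta\to0$. ∎

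The proof uses closeness of the drives only while no neuron has exceeded its unperturbed spike count. So the lemma also applies when the drives depend on the counts.

**Lemma 2.** *(a) (Gate.) Fix $t'>0$ and finitely many patterns, each a finite family of pulses in $(0,t']$ with total absolute weight at most $e^{-t'}/4$. Distinguish one pattern, of total weight $S$. For all large $t''$ there are $A\in(0,4)$ and $D>0$ with the following property. A neuron with drive $-D$ that starts on the floor and receives a pulse $A$ at time $0$ has positive current under every pattern. Under the distinguished pattern it first fires at $t''$, with current $2D$. Moreover, $A\to1-S$ and $D\to0$ as $t''\to\infty$.*

*(b) (Burst.) Let $D_0=1/(e-2)$. For each $k\ge1$ there is $C_k>0$ such that a neuron on the floor with drive $-D_0$, given one pulse $C_k$, fires exactly $k$ times, each time with positive input.*

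*Proof.* (a) Let the distinguished pattern have weights $u_l$ at times $t_l$, and put $S'=\sum u_le^{t_l}$. Then $|S|,|S'|\le1/4$. Solve the linear equations

$$(A+S')e^{-t''}=2D,\qquad A+S-2D-Dt''=1 .$$

For large $t''$ the solution has the stated limits, with $A>1/2$ and $D>0$. Under every pattern the current is at least $e^{-t}/4$. Under the distinguished pattern it exceeds $D$ throughout $[0,t'']$. So the potential increases, and by the second equation it reaches $1$ at $t''$.

(b) A neuron starting on the floor with current $J$ fires exactly when $J\ge J_0$, where $\max_t\{J_0(1-e^{-t})-D_0t\}=1$. For $J>J_0$ it fires with positive input. The firing time $u(J)$ is continuous and decreasing.

The current left after the refractory period is $\Theta(J)=Je^{-u(J)-t^{ref}}<J$. This function is continuous, strictly increasing and unbounded. Hence $J_k=\Theta^{-1}(J_{k-1})$ defines a strictly increasing sequence, and any $C_k\in(J_{k-1},J_k)$ works. ∎

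We now describe the computation. There are $p$ pairs of neurons $(j,+),(j,-)$, called *racers*. Each round starts with a race within every pair. The *outcome* $\beta\in\{+,-,0\}^p$ records whether only $+$, only $-$, or both members of each pair fire in the race. A *program* assigns to each outcome $\beta$ and racer $v$ an integer $V_v(\beta)\ge2$, the total number of spikes that $v$ should fire in the round. Write $K=\max V$. Let $k(v,\beta)$ equal $V_v(\beta)-1$ if $v$ fires in the race, and $V_v(\beta)$ otherwise.

The network is given in the following table. Weights are symmetric, and unlisted weights are zero.

| Neurons | Drive | Weight to each pacemaker | Other weights |
|---|---|---|---|
| $P$ pacemakers | $0$ | $0$ | |
| $2p$ racers | $-D$ | $A/P$ | $-w$ to the partner |
| One decoder for each $\beta$ | $-D_\beta$ | $A_\beta/P$ | $+w$ to racers that fire in $\beta$, $-w$ to the other racers |
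| $m$ writers for each $\beta$ | $-D'_\beta$ | $A'_\beta/P$ | $C_{k(v,\beta)}/m$ to racer $v$; $-L/m$ to each decoder except that of $\beta$; $C_1/m$ to the eraser |
| One eraser | $-D_0$ | $-H/P$ | |

The racer constants are fixed by

$$A(1-e^{-1})-D=1,\qquad Ae^{-1}-D=w/2.\tag{4}$$

As $w\to0$, we have $A\to e/(e-2)<4$ and $D\to D_0$.

In the *ideal round* with outcome $\beta$, the network starts on the floor with zero currents, the drives are constant, and all pacemakers fire at time $0$. By (4), all racers reach the threshold at time $1$ with input $w/2$. We let those prescribed by $\beta$ fire. The input of each remaining racer then drops to $-w/2$. After that the network runs freely.

**Lemma 3.** *For every program and $\varepsilon>0$, the constants and a time $T$ can be chosen so that $\|W\|_F<\varepsilon$ and every ideal round has the following properties.*

1. *Racer $v$ fires $V_v(\beta)$ times, and every other neuron fires at most once.*
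2. *The race contains the only spikes in $(0,2)$. The hypothesis of Lemma 1 holds on $[3/2,T]$.*
3. *Throughout $[T-1,T]$, every neuron is on the floor, is not refractory, and has negative input. The pacemaker currents lie in $(-1,0)$. Every other current is smaller in magnitude than half of that neuron's drive.*

*Proof.* We choose the constants in order. We repeatedly use the fact that a neuron with non-positive drive gains no more potential than the integral of the positive part of its current.

*Racers.* Choose $T_0$ so that the bursts of Lemma 2(b), for $k\le K$, are over before time $T_0$ and leave currents below $D_0/2$. By Lemma 1, this remains true with the same counts when two such neurons are coupled by a small weight and their drives and initial currents are slightly changed. Their inputs at the threshold also stay above a fixed positive constant.

Take $w$ small enough for this to apply to the racers, and smaller than that constant. Require also $2pKw<1/(4e)$ and $Ae^{-2}+w<D$. Until a writer fires, a racer that lost the race has negative input, and a racer that fired regains at most $w/2$. A decoder spike after time $2$ does not change this. So all racers return to the floor without firing again.

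*Decoders.* In the race, the decoder of $\beta$ receives a total weight $S_\beta$ if the outcome is $\beta$, and at most $S_\beta-w$ otherwise. Apply Lemma 2(a) with $t'=1$ and a common firing time $t_D>2$. Take $t_D$ large enough that $A_\beta+S_\beta-w<1$ and $2D_\beta<1$ for all $\beta$. Then only the decoder of the actual outcome fires, and it fires once, at $t_D$.

*Writers.* Put $L=(2pK+1)\max_{k\le K}C_k+1$ and take $m\ge8Le^{t_D}$. Define

$$B=4(2pK+1+m),\qquad H=2Be^{T_0}.$$

Apply Lemma 2(a) to the writers of $\beta$, with $t'=t_D$ and the pattern of outcome $\beta$ distinguished. Choose their common firing time $t_W$ so large that:

- $A'_\beta<1+1/m$ and $2D'_\beta<1/2$ for all $\beta$;
- just before $t_W$, the racers, decoders and eraser are on the floor and not refractory;
- their currents are then below $1/2$ in magnitude, and small enough for the burst argument above.

At $t_W$ the writers of the actual outcome $\beta$ fire. Racer $v$ receives the pulse $C_{k(v,\beta)}$ and fires $k(v,\beta)$ more times. The eraser receives $C_1$ and fires once. All these spikes precede $t_W+T_0$.

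They trigger no decoder or writer. A decoder receives less than $1/2$ of new excitation. A writer that has fired regains at most $2D'_\beta+L/m<1$. A writer of another outcome $\gamma$ has positive current, and its pulses have total weight at most $A'_\gamma+(L-1)/m-L/m<1$.

*Pacemakers.* Take $P>H$. Each pacemaker receives total excitation at most $B/P<1$, so it does not fire again. At time $t_W+T_0$ the eraser contributes at most $-2B/P$ to its current. Its potential plus its current is then at most $-B/P$. It therefore reaches the floor in finite time, with negative current.

All other neurons have negative drive, so property 3 holds for large $T$. Every threshold crossing after the race has positive input. The only coupled neurons that can fire together are partners, whose inputs then exceed $w$. This gives property 2.

Finally, the entries of $W$ among racers and decoders contribute $O(w)$ to $\|W\|_F$. The remaining entries that do not involve pacemakers contribute $O(m^{-1/2})$, and the pacemaker entries contribute $O(P^{-1/2})$. Each implied constant depends only on earlier choices, so each contribution can be made less than $\varepsilon/3$. ∎

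**Lemma 4.** *For $\theta\in(0,1/2)$ there is $n_1=n_1(\theta,\kappa)$ with the following property. For every program and $\varepsilon\in(0,1)$, there are $c>0$ and a non-empty open set of $(\Phi,\mathbf s)$, with $\|\Phi^T\Phi-I\|_F<\varepsilon$, on which the spikes of A-SSR fall into rounds starting at times $t_1<t_2<\cdots$, and:*

*(a) In round $n+1$, racer $v$ fires $V_v(\beta^n)$ times, for some outcome $\beta^n$. We have $\beta^0=(-,\dots,-)$. If, after $n\ge1$ rounds, $|\mathcal N_{j,+}-\mathcal N_{j,-}|\ge\theta n$, then $\beta^n_j$ is the sign of $\mathcal N_{j,+}-\mathcal N_{j,-}$.*

*(b) For $n\ge n_1$, we have $|ct_n/n-1|\le\theta$ and $|c(t_{n+1}-t_n)-1|\le\theta$.*

*Proof.* By (R), $\Lambda$ is strictly monotone near $0$. Suppose first that it decreases.

Take $W$ from Lemma 3 and let $c$ be small. Give the pacemakers the bias $c+\Lambda(c)$. Give every other neuron the bias $\Lambda(0)$ plus its drive in the table, and add $c^{q+2}$ to the bias of each racer $(j,-)$. These data are realized by $\Phi=(I-W)^{1/2}$, which has unit columns, and $\mathbf s=\Phi^{-1}\mathbf b$.

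Our open set consists of all $(\Phi,\mathbf s)$ whose weights and biases differ from these by less than $\eta=c^{q+3}$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $c\to0$ and are uniform in $n$ and over this set.

Up to an error $\eta$, a pacemaker with rate $a$ has drive $\varphi(a)=c+\Lambda(c)-\Lambda(a)$. By (R),

$$|\varphi(a)-c|\le\kappa|a-c|\le\kappa c\qquad(0\le a\le2c).\tag{5}$$

We prove by induction that round $n$ ends at time $t_n+T$ in the following state:

- $t_n\ge n/(2c)$, each pacemaker has fired $n$ times, and no neuron has fired more than $K$ times in any round;
- all neurons are on the floor and not refractory;
- the pacemaker currents lie in $[-1,0]$, and the other currents obey the bound of Lemma 3.

For $n=0$ we use the initial state at time $0$ and put $t_0=0$.

*The pause.* All rates are at most $2Kc$, so the other neurons stay on the floor until a pacemaker fires. By (5), the pacemaker inputs are at most $2c$. The pause thus lasts at least $1/(2c)$. Let $t_{n+1}$ be its end; then $t_{n+1}\ge(n+1)/(2c)$. Since rounds are separated by such pauses, $\sum_jr_j=O(1)$, and all currents are $O(e^{-1/(2c)})$ just before $t_{n+1}$.

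After the first $\log(1/c)$ time units of the pause, the inhibition still to be delivered to a pacemaker is at most $c$. Bounding (2) from above and below shows that the pause lasts $O(1/c)$ and that

$$\int_{t_n}^{t_{n+1}}\varphi(n/t)\,dt=1+o(1).\tag{6}$$

*The volley.* The pacemakers start the pause on the floor with equal counts, and their nominal weights are identical. Their inputs therefore differ by $O(\eta)$. By (2), their potentials just before $t_{n+1}$ differ by $O(\eta/c)$. Those that have not fired then have input at least $(1-\kappa)c/2$. So all fire within a time $O(\eta/c^2)=o(1)$, which is too short for another neuron to fire. This error does not accumulate, since every pause starts on the floor.

*The round.* Measure time from $t_{n+1}$. While no neuron has fired more than $K$ times in the round, all drives are within $O(c)$ of those in the table. By (2), the network follows the ideal round up to the race.

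Near time $1$, a racer whose partner has not fired has input close to $w/2$. Hence each pair has a first spike at time $1+o(1)$. Unless the partner fires at the same instant, its input drops to $-w/2+o(1)$ and stays negative until time $3/2$. This defines an outcome $\beta^n$.

At time $3/2$, the state is within $o(1)$ of the ideal round with this outcome. Lemmas 1 and 3 now give the required spike counts and currents. The potentials are $o(1)$ at time $T-1$, and the inputs stay below a negative constant on $[T-1,T]$. So all potentials are exactly zero at time $T$. This completes the induction.

*Reading the counts.* Two partners begin the round on the floor. Until one of them fires,

$$f_{j,+}-f_{j,-}=\Lambda(a_{j,-})-\Lambda(a_{j,+})-c^{q+2}+O(\eta).\tag{7}$$

In the first round both rates are zero, so (7) is negative.

Now let $n\ge1$ and suppose that the counts differ by at least $\theta n$. Since $t_{n+1}=O(n/c)$, the rates differ by at least a constant times $c$. Rule (R) gives

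$$|\Lambda(a)-\Lambda(a')|\ge\frac{|a-a'|^{q+1}}{q+1}.$$

So the leak term dominates (7), and the racer with the larger count has the strictly larger input. In both cases, (2) shows that the racer with the larger input reaches the threshold strictly first. This proves (a).

*Timing.* For $t\in[t_n,t_{n+1})$, let $e(t)=|n/(ct)-1|\le1$. Let $\bar e(t)=t^{-1}\int_0^te$. Summing (6) and using (5), we get

$$e\le\kappa\bar e+\frac2{ct}+o(1),\qquad\text{so}\qquad t\bar e'\le-(1-\kappa)\bar e+\frac2{ct}+o(1).$$

Since $\bar e\le1$, there is $n_1(\theta,\kappa)$ such that, for small $c$, we have $e(t)\le\theta/4$ whenever $ct\ge n_1/2$. Together with $ct_n\ge n/2$, (5) and (6), this gives (b).

If $\Lambda$ increases, the racer with the smaller count wins. In that case, put the extra bias on the $+$ racers and exchange the outcome labels $+$ and $-$. ∎

*Proof of Theorem 1.* Let $\rho\ge1$ bound the coordinates of $R$ and $\mathbf x^0$. For small $\theta$, put $Q=\lceil1/\theta\rceil$ and take an integer $n_0\ge\max(n_1,Q)$. Implied constants now depend only on $d$, $R$ and $\mathbf x^0$. The program has three kinds of pairs.

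- *A start pair.* Its $+$ racer fires $3$ times per round and its $-$ racer twice. Its outcome is $-$ in the first round and $+$ afterwards.
- *A timer pair.* Its $+$ racer fires $3$ times per round. Its $-$ racer fires $n_0+2$ times if the start outcome is $-$, and twice otherwise. After $n\ge1$ rounds the count difference is $n-n_0$. Its outcome is therefore $-$ for $n\le n_0/(1+\theta)$ and $+$ for $n\ge n_0/(1-\theta)$.
- *Measuring pairs* $(i,l)$, for $1\le i\le d$ and $2\le l\le\lceil Q\rho\rceil+2$. The $-$ racer fires $l$ times per round. The $+$ racer fires $\lceil Qy_i\rceil+2$ times. Here $\mathbf y=R(\hat{\mathbf x})$ if the timer outcome is $+$, and $\mathbf y=\mathbf x^0$ otherwise, where $\hat x_i=Q^{-1}\#\{l:\beta_{i,l}=+\}$.

Apply Lemma 4. After $n$ rounds, all racers $(i,l,+)$ with the same $i$ have a common count $X_i(n)$. Put $\mathbf x_n=\mathbf X(n)/(Qn)$. In round $n+1$, pair $(i,l)$ compares $X_i(n)/n$ with $l$, and it is correct whenever they differ by at least $1$. Hence $|Q\hat x_i-X_i(n)/n|\le3$, that is, $\hat{\mathbf x}=\mathbf x_n+O(\theta)$.

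The timer outcome is uncertain in only $O(\theta n_0)$ rounds. Summing the increments gives

$$n\mathbf x_n=n_0\mathbf x^0+\sum_{k=n_0}^{n-1}R(\mathbf x_k)+O(\theta n)\qquad(n\ge n_0).\tag{8}$$

Label racer $(i,2,+)$ as neuron $i$, and set $\sigma=Qc$ and $t_*=t_{n_0}$. For $t\in[t_n,t_{n+1})$ with $n\ge n_0$, Lemma 4(b) gives $ct=n(1+O(\theta))$ and $\mathbf x(t)=\mathbf x_n+O(\theta)$. It also gives

$$c\int_{t_*}^tR(\mathbf x(u))\,du=\sum_{k=n_0}^{n-1}R(\mathbf x_k)+O(\theta n).$$

Substituting in (8) and dividing by $ct$ proves (3) with error $O(\theta)$. It remains to take $\theta$ small. ∎

### 2.4 When Convergence Survives

We return to general $\tau$. Let $\Lambda=\lambda g'$ be non-negative and $\kappa$-Lipschitz on $[0,\infty)$. Write $|W|$ for the entrywise absolute value, and assume $\||W|\|_2<1-\kappa$. The dictionaries of Theorem 1 satisfy this when $\varepsilon<1-\kappa$, and it makes $E$ strongly convex.

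Put $\psi(f)=f_+/(1+t^{ref}f_+)$, which is $1$-Lipschitz. By the contraction principle, the equations

$$\mathbf a^*=\psi(\mathbf f^*),\qquad\mathbf f^*=\mathbf b+W\mathbf a^*-\Lambda(\mathbf a^*)$$

have a unique solution. For $t^{ref}=0$ they are the optimality conditions of (1).

**Theorem 2.** *Let $\mathbf h=((1-\kappa)I-|W|)^{-1}|W|\mathbf 1$. For every stimulus,*

$$\limsup_{t\to\infty}|a_i(t)-a_i^*|\le h_i/\tau .$$

*If $t^{ref}=0$, then $\mathbf a(t)$ converges to the minimizer of (1) in either of two cases: $|f_i^*|>h_i/\tau$ for all $i$, or the floor is removed.*

*Proof.* With or without the floor, $\mathcal N_i(t)-\mathcal N_i(u)\le1+\int_u^t(f_i)_+$. Taking $\mathcal N_i=0$ at negative times, we also have

$$r_i(t)=\tau^{-2}\int_0^\infty e^{-v/\tau}\big(\mathcal N_i(t)-\mathcal N_i(t-v)\big)\,dv.\tag{9}$$

So the running maxima $\bar{\mathbf r}$ satisfy $\bar{\mathbf r}\le\mathbf 1/\tau+|\mathbf b|+|W|\bar{\mathbf r}$. Hence $\mathbf r$, $\mathbf a$ and $\mathbf f$ are bounded.

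Let $e_i=\limsup|f_i-f_i^*|$. If $f^-\le f_i\le f^+$ for all large times, a late window of length $v$ contains between $v\psi(f^-)-1$ and $v\psi(f^+)+1$ spikes. With (9), this gives

$$\limsup|a_i-a_i^*|\le e_i,\qquad\limsup|r_i-a_i^*|\le e_i+1/\tau .$$

Therefore $\mathbf e\le|W|(\mathbf e+\mathbf 1/\tau)+\kappa\mathbf e$, and so $\mathbf e\le\mathbf h/\tau$.

Now let $t^{ref}=0$. In the first case, each $f_i$ eventually has the sign of $f_i^*$. So either $a_i^*=0$ and neuron $i$ stops firing, or $f_i^*>0$ and $\mathcal N_i(t)=\int_0^tf_i+O(1)$. In the second case, $\mathcal N_i(t)=\lfloor\max_{u\le t}\int_0^uf_i\rfloor$.

In both cases, $z_i=\limsup|a_i-a_i^*|$ is at most $\limsup|t^{-1}\int_0^tf_i-f_i^*|$. Since $\int_0^tr_j=\mathcal N_j(t)-\tau r_j(t)$, we obtain $\mathbf z\le(|W|+\kappa I)\mathbf z$. Hence $\mathbf z=0$. ∎

## 3. Examples

**Arbitrary flows.** Let $G$ be a Lipschitz vector field on a closed ball in $\mathbb R^d$, slowed down so that $\|G\|\le1$. Put $R_i(\mathbf x)=x_i(1+G_i(\log\mathbf x))$, and extend $R$ to a bounded non-negative Lipschitz map.

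Let $\mathbf y(t)$ be the expression subtracted from $\mathbf x(t)$ in (3). Then $t\dot{\mathbf y}=R(\mathbf y)-\mathbf y+O(\varepsilon)$. While $\xi=\log\mathbf y$ stays in the ball,

$$\frac{d\xi}{d\log t}=G(\xi)+O(\varepsilon),\qquad\log\mathbf x=\xi+O(\varepsilon).$$

For instance, the logarithms of three firing rates can obey the Lorenz equations, slowed down, up to an arbitrarily small error.

**Permanent oscillation.** Take $d=2$, identify $\xi$ with a complex number, and fix $\Gamma>0$. On $|\xi|\le2\Gamma$ let

$$G(\xi)=\frac{(\mathrm i+1-|\xi|/\Gamma)\,\xi}{4\Gamma},$$

and start on the circle $|\xi|=\Gamma$. For small $\varepsilon$, the annulus $3\Gamma/4\le|\xi|\le5\Gamma/4$ is invariant, and the argument of $\xi$ increases without bound. Hence

$$\limsup_{t\to\infty}a_1(t)\ge e^{\Gamma}\liminf_{t\to\infty}a_1(t)>0$$

on an open set of dictionaries and stimuli. For the three penalties of [1] with $\lambda<1-\varepsilon$, the objective has exactly one critical point. So the convergence stated in [1, Theorem 1] fails for the network with its reset, refractory and floor rules. If $\Lambda=\lambda g'$ and $t^{ref}=0$, removing the floor from the same network restores convergence, by Theorem 2.

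**Overcomplete dictionaries.** When $\Lambda(0)>0$, we may add dimensions and append any number of atoms orthogonal to the constructed atoms and to $\mathbf s$. They have negative drive and never fire, so the proof of Lemma 4 is unchanged. The same dynamics therefore occurs on open sets with $M\ll N$.

**Keeping the jump at a spike.** The term $t\lambda g'(a_i(t))$ in [1] also jumps when neuron $i$ fires, and the reset to zero discards this jump. If it is kept, the neuron restarts from a level at most $\lambda\sup_{a\le2Kc}|g''(a)|$. For the arctangent penalty this level is $O(c)$. The proof of Lemma 1 allows small restart levels, so Theorem 1 holds for this penalty under that convention too.

## 4. Conclusion

With a floor on the potentials, the adaptive leak of A-SSR can produce any Lipschitz motion of the firing rates that non-decreasing spike counts allow. This holds on open sets of data, and strong convexity of the objective does not prevent it. Our networks are large and fire rarely on the synaptic time scale. Theorem 2 shows that, for nearly orthonormal dictionaries, the oscillation must shrink as the synapses become slower. We have not determined the smallest oscillating network, the effect of a floor below the reset level, or the behavior on random dictionaries.
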